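# How far Euler-based flexible-step MPC extends to the continuous-time unicycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolsi, Ebenbauer, Gharesifard and Suttner recently proved that flexible-step model predictive control (MPC) stabilizes the Euler model of a force- and torque-actuated unicycle globally and exponentially, whatever the cost function. In simulations, their controller also parks the continuous-time vehicle. We study how far the cost-independent guarantee carries over to that vehicle. For their two designs it fails at every step size. If the step size is at most the angular time constant, and the latter is smaller than the translational one, a single convex soft constraint even makes the origin unstable under their norm-based design. We then construct a different generalized control Lyapunov function. With the same Euler predictor, and with the whole horizon implemented in each iteration, it stabilizes the continuous-time unicycle globally and exponentially for every cost, every step size and all physical constants. From an initial state of norm $r$, the overshoot is $O(r^{1/2})$ near the origin and $O(r^{1+\eta})$ far away, for any prescribed $\eta>0$. The first exponent is optimal. The value $\eta=0$ is impossible for every design that must tolerate known changes of the inertia between iterations.

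**Keywords:** Model predictive control, Sampled-data systems, Exponential stabilization, Nonholonomic systems.

## 1 Introduction

A predictive controller for a mobile robot plans with a discrete-time model, often the Euler model, while the robot moves in continuous time. For parking, this difference is delicate. A unicycle can only move sideways through a second-order effect of driving and turning, and the Euler error is of second order too.

Flexible-step MPC [2] enforces stability through an average descent constraint on a generalized control Lyapunov function, which extends the finite-step functions of [3]. Unlike schemes that rely on tailored costs [4], [5], it leaves the cost to the user. Kolsi, Ebenbauer, Gharesifard and Suttner [1] introduced state-dependent weights into this constraint. They gave two designs for the Euler model of the dynamic unicycle and proved global exponential stability, with overshoot of order $\max\{r^{1/2},r\}$, for arbitrary costs. They also showed that the exponent $1/2$ is optimal. For the continuous-time vehicle, their evidence is numerical.

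General results on approximate models do not close this gap. The theory in [6], [7] provides semiglobal practical stability for sufficiently accurate models, along with examples in which stability is lost. Results on MPC under model mismatch, such as [8], require the mismatch to be small. Elliott [9] observed that an Euler model can be controllable although the underlying system is not, and a related effect drives our instability example. Our positive result uses the idea of contracting a homogeneous norm by repeated open-loop maneuvers, which is familiar from [10], [11]. There the designer chooses the maneuver. Here the contraction must hold for every plan that an arbitrary cost might select.

*Main contributions.*

- The norm-based design of [1] can destabilize the continuous-time unicycle with a strictly convex, positive definite cost. This happens for the physical constants used in [1], at the step size used there and at every smaller one (Theorem 1).
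- For all physical constants and step sizes, both designs lose their guarantee for some cost. So does every retuning with bounded weights and a feasibility margin (Proposition 1).
- A new design restores cost-independent global exponential stability for every step size (Theorem 2). We are not aware of an earlier global guarantee of this kind for an Euler predictor.
- For designs that must tolerate changes of the physical constants between iterations, we determine exactly which overshoot exponents are attainable (Corollary 1).

Section 2 fixes notation. Section 3 states the problem and the negative results. Section 4 presents the new design, and Section 5 its optimality. Section 6 contains a worked example. The proofs are in the appendices.

## 2 Notation

The Euclidean norm is $\|\cdot\|$. The state and input are $x=(\mathrm x,\mathrm y,\theta,v,\omega)$ and $u=(F,\mathcal T)$. We write $p=\mathrm x+\mathrm i\mathrm y$ for the position, $\xi=(\mathrm x,\mathrm y,\theta)$ for the configuration, and $z=(\mathrm x,\theta,v,\omega)$. Brackets, as in $x(t)$, refer to the vehicle. Subscripts, as in $x_i$, refer to predictions. The letters $c$ and $C$ denote positive constants that may change from line to line.

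## 3 Problem statement and obstructions

The *plant* is the unicycle with physical constants $m,J,k,\kappa>0$:
$$
\dot p=v\,\mathrm e^{\mathrm i\theta},\qquad \dot\theta=\omega,\qquad m\dot v=F-kv,\qquad J\dot\omega=\mathcal T-\kappa\omega. \tag{1}
$$
The *predictor* is its Euler model with step size $h>0$:
$$
\begin{aligned}
p_{i+1}&=p_i+hv_i\mathrm e^{\mathrm i\theta_i},& v_{i+1}&=v_i+\tfrac hm(F_i-kv_i),\\
\theta_{i+1}&=\theta_i+h\omega_i,& \omega_{i+1}&=\omega_i+\tfrac hJ(\mathcal T_i-\kappa\omega_i).
\end{aligned}\tag{2}
$$
A *plan* is a trajectory of (2) over $N$ steps. The velocities $v_i,\omega_i$ with $i\ge1$ can be assigned freely, and they determine the inputs. Hence the possible state sequences do not depend on the physical constants.

We use the short name *design* for an exponential generalized discrete-time control Lyapunov function in the sense of [1].

**Definition 1.** A *design* consists of a horizon $N$, a function $V\colon\mathbb R^5\to\mathbb R$, a constant $\alpha\in(0,1)$ and weights $\sigma_1,\dots,\sigma_N\colon\mathbb R^5\to(0,\infty)$ with the following properties, for some class-$\mathcal K_\infty$ functions $\chi_1,\chi_2,\varphi$.

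- (P1) $\chi_1(\|x\|)\le V(x)\le\chi_2(\|x\|)$.
- (P2) $\sum_i\sigma_i\ge1$, and every $x_0$ admits a *feasible* plan, that is, a plan with
$$
\sum_{i=1}^N\sigma_i(x_0)V(x_i)\le(1-\alpha)V(x_0). \tag{3}
$$
- (P3) $(1-\alpha)V(x)\le\varphi(V(x))\min_i\sigma_i(x)$.
- (P4) The function $\psi=\chi_1^{-1}\circ\varphi$ satisfies $\psi(r\mathrm e^{-\tau})\le C\psi(r)\mathrm e^{-c\tau}$ for $r\ge0$ and $\tau\ge-\alpha$.

**Algorithm 1** (flexible-step MPC [1], applied to the plant).

1. Measure the state of (1) and call it $x_0$.
2. Minimize $\sum_{i<N}f_0(x_i,u_i)+f_N(x_N)$ over the feasible plans.
3. Choose $\ell\in\{1,\dots,N\}$ with $V(x_\ell)\le(1-\alpha)V(x_0)$.
4. Apply $u_0,\dots,u_{\ell-1}$ to (1), each for the time $h$. Return to step 1.

As in [1], minimizers are assumed to exist. This is automatic when $V$ and the costs are continuous. A *closed-loop solution* is a trajectory of (1) obtained with any choice of minimizers. Given $q_0,q_\infty>0$, we ask for constants $\lambda,\mu>0$ such that all closed-loop solutions satisfy
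$$
\|x(t)\|\le\lambda\,\gamma(\|x(0)\|)\,\mathrm e^{-\mu t}\quad(t\ge0),\qquad
\gamma(r)=\begin{cases}r^{q_0},&r\le1,\\ r^{q_\infty},&r\ge1.\end{cases} \tag{4}
$$

The two designs of [1] allow any $N\ge8$ and $\alpha\in(0,1)$. Both have $\sigma_N=1-\sum_{i<N}\sigma_i$. Put $T=\max\{1,(N-8)/7\}$.

The *norm design* [1, Condition 2] has $V(x)=\|x\|$ and, for $i<N$ and $x\ne0$,
$$
\sigma_i(x)=\frac{(1-\alpha)\min\{1,\|x\|^{1/2}\}}{(N-1)\bar c},\qquad \bar c^{\,2}=(1+h^2)\Big(9+\frac{16}{h^2T^2}\Big).
$$

The *quartic design* [1, Condition 1] has $V^4=\mathrm x^4+|\mathrm y|^{\phi(|\mathrm y|)}+\theta^4+v^4+\omega^4$, where $\phi$ is nondecreasing, equal to $2$ on $[0,1]$ and equal to $4$ on $[2,\infty)$. Its weights are constant and satisfy, for $i<N$,
$$
\sigma_i\le\frac{1-\alpha}{(N-1)\bar c},\qquad \bar c^{\,4}=\max\Big\{96+\frac{512}{h^4T^4},\ 24h^4+\frac{128}{T^4}\Big\}.
$$

When the plant is replaced by (2), both designs give (4) with $(q_0,q_\infty)=(1/2,1)$ for every cost [1, Corollary 1]. One use of this freedom suggested in [1] is to impose soft constraints. We consider a soft version of the linear constraint $L=0$, where
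$$
L(x,u)=\theta-\frac{\tau_2}{\tau_1}\mathrm x+\tau_2(\omega-v)+h\tau_2\Big(\frac{\mathcal T}J-\frac Fm\Big),\qquad \tau_1=\frac mk,\quad\tau_2=\frac J\kappa .
$$

**Theorem 1.** *Assume $h\le\tau_2<\tau_1$, and use the norm design with any $N\ge8$ and $\alpha\in(0,1)$. Let $\bar f_0$ and $f_N$ be continuous and nonnegative, with $\bar f_0=O(\|x\|^2+\|u\|^2)$ and $f_N=O(\|x\|^2)$ near the origin. Let*
$$
f_0=\bar f_0+\Lambda|L|.
$$
*Then there are $C_1,\Lambda_0>0$ with the following property. For each $\Lambda\ge\Lambda_0$ there is $r>0$ such that every closed-loop solution with $\mathrm y(0)>C_1\|z(0)\|^2$ satisfies $\sup_t\|x(t)\|\ge r$, however the steps $\ell$ are chosen. In particular, the origin is unstable.*

The proof is in Appendix A. In a shrinking ball around the origin, the proportion of initial states covered by the theorem tends to one half. The choice $\bar f_0=\|x\|^2+\|u\|^2$ makes $f_0$ strictly convex and positive definite.

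A second obstruction appears far from the origin and needs no assumption on the physical constants. The predicted position does not change if the vehicle makes additional full turns between two sampling instants. The plant, however, hardly advances while it spins.

**Proposition 1.** *Let $h,m,J,k,\kappa>0$ be arbitrary. Consider a design with the following properties.*

1. *$V$ is globally Lipschitz in $(\theta,\omega)$, uniformly in the other variables.*
2. *Outside some ball, $V(x)\ge c\|x\|$ and the weights are bounded.*
3. *Outside some ball, (3) remains feasible when $\alpha$ is replaced by a fixed $\alpha'>\alpha$.*

*Then, for $f_0=1/(1+\mathcal T^2)$ and $f_N=0$, estimate (4) fails whenever $q_\infty<3/2$, however the steps $\ell$ are chosen. The norm design and the quartic design have properties 1–3.*

The proof is in Appendix C.

## 4 Global exponential stabilization of the continuous-time unicycle

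Both obstructions exploit fast plans. The following design uses the descent constraint to impose speed limits relative to the predicted configuration.

**Condition S.** Given $\alpha\in(0,1)$, $\eta\in(0,1]$ and integers $K\ge1$, $M\ge2$, choose $N$, $V$ and the weights as follows.

(C1) $N=4KM^2+1$.

(C2) With $P=(\mathrm x^2+\mathrm y^2+\theta^2+|\mathrm y|)^{1/2}$, $\Theta=1+|\theta|$ and $W=P\Theta^\eta$, put
$$
\begin{aligned}
U&=\big(P+Mh|v|+Mh|\omega|\big)\big(\Theta+Mh|\omega|\big)^\eta,\\
G&=M^2h\,\Theta^\eta\big(\Theta|v|+(1+P/\Theta)|\omega|\big),\\
V&=U+M^3\max\{G-W,0\}.
\end{aligned}
$$

(C3) Let $\xi^+=(\mathrm x+hv\cos\theta,\ \mathrm y+hv\sin\theta,\ \theta+h\omega)$ and
$$
B(x)=W(\xi^+)+M^{-4}\min\{1,U(x)\}.
$$
All weights equal $1$ at $x=0$. For $x\ne0$,
$$
\sigma_i(x)=\frac{(1-\alpha)V(x)}{128\,N\,B(x)}\quad(i<N),\qquad \sigma_N(x)=\frac{12\,V(x)}{B(x)}.
$$

The inequality $G\le W$ is the speed limit, and $V$ penalizes its violation. Because the plant deviates from the plan, a measured state may violate the limit and have a very large value of $V$. The state-dependent weights cancel this value from (3), so the optimizer gains nothing from it. The Lyapunov function of the closed loop will be $U$.

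**Theorem 2.** *For all $\alpha\in(0,1)$ and $\eta\in(0,1]$ there are $K$ and $M$ such that the following holds for every $h>0$. Condition S defines a design, and $\ell=N$ is always admissible. With this choice of $\ell$, every closed-loop solution satisfies*
$$
\|x(t)\|\le\lambda\max\big\{\|x(0)\|^{1/2},\|x(0)\|^{1+\eta}\big\}\,2^{-t/(Nh)}\qquad(t\ge0),
$$
*where $\lambda$ depends only on $\alpha,\eta,h$. The costs and the physical constants are arbitrary. The constants may also change at the start of each iteration, provided that plant and predictor use the same values.*

The proof is in Appendix D.

**Remark 1.** The horizon depends on neither $h$ nor the physical constants. The proof uses only the feasibility of the plans, so it also covers an optimizer that stops at a suboptimal feasible point. We have not tried to make $K$ and $M$ small.

## 5 Optimality of the exponents

The exponent $1+\eta$ is slightly worse than the exponent $1$ available for the Euler model. In the setting of Theorem 2, this loss cannot be avoided.

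**Theorem 3.** *Let $h>0$.*

*(a) No control strategy for (1) achieves (4) with $q_0>1/2$.*

*(b) Fix $m,k,\kappa$ and a compact interval of inertias with nonempty interior. Suppose that $J$ may be reset within this interval, in plant and predictor, at the start of each iteration. Take any design, any rule for choosing $\ell$, and any costs that depend only on the state. If $q_\infty\le1$, then there are no $\lambda,\mu$ for which (4) holds under all such resets.*

The proof is in Appendix E. Part (a) is the continuous-time version of [1, Proposition 1]. Part (b) requires no regularity of $V$ or of the weights.

Call a design with a rule for $\ell$ *universal* for $(q_0,q_\infty)$ if (4) holds, with common $\lambda$ and $\mu$, for all costs and all physical constants, including changes of the constants between iterations.

**Corollary 1.** *For every $h>0$, a universal design for $(q_0,q_\infty)$ exists if and only if $q_0\le1/2$ and $q_\infty>1$.*

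*Proof.* Necessity is Theorem 3. For sufficiency, apply Theorem 2 with $\eta=\min\{1,q_\infty-1\}$. ∎

## 6 A worked example

The simulations in [1] use $m=10$, $J=20$, $k=5$, $\kappa=15$ and $h=1$. Thus $\tau_1=2$ and $\tau_2=4/3$, and Theorem 1 applies with
$$
L=\theta-\tfrac23\mathrm x+\tfrac43(\omega-v)+\tfrac1{15}(\mathcal T-2F).
$$
The running cost of those simulations, including its obstacle penalties, is an admissible $\bar f_0$.

The mechanism can be checked by hand. Start from $z=0$ and, for small $S$, apply
$$
(F_0,F_1,F_2,F_3)=(10,\,-17.5,\,8.75,\,-1.25)\,S,\qquad \mathcal T_i=2F_i .
$$
The predictor returns to $z=O(S^3)$ after four steps, with $\mathrm y$ changed by $-\tfrac{11}8S^2+O(S^4)$. Along the way $L=O(S^3)$, so the maneuver is almost free of penalty. When the plant receives the same inputs and then coasts to rest, identity (6) below shows that $\mathrm y$ *increases* by a positive multiple of $S^2$, to leading order. The soft constraint thus favors maneuvers whose sideways effect has the wrong sign in the predictor.

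## 7 Conclusions and outlook

The cost-independent guarantee of [1] does not extend to the continuous-time unicycle with the designs proposed there. A design with built-in speed limits does give such a guarantee, for every step size, at the price of an arbitrarily small increase of the exponent at infinity. This price is necessary when the inertia may change between iterations.

We leave open whether $q_\infty=1$ is attainable for fixed physical constants, and whether an analogue of Theorem 2 holds for every rule of choosing $\ell$.

## Appendix A. Proof of Theorem 1

We construct a Chetaev function. Put $\beta=\tau_2/\tau_1$, $\delta=\tau_2(1-\beta)>0$ and
$$
g=\theta-\beta\mathrm x,\qquad D=g+\tau_2(\omega-v),\qquad E=\mathrm y-\frac\beta2\mathrm x^2-\frac{\tau_2}{2\delta}g^2 .
$$
For the plant and the predictor, respectively,
$$
\begin{aligned}
\dot D&=\tau_2\Big(\frac{\mathcal T}J-\frac Fm\Big)+\beta v(1-\cos\theta),\\
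D(x_{i+1})&=L(x_i,u_i)+h\beta v_i(1-\cos\theta_i).
\end{aligned}\tag{5}
$$
The plant also satisfies $g+\tau_2\dot g=D+\delta v+O(\|z\|^3)$. Therefore
$$
\dot E=vg-\frac{\tau_2}\delta g\dot g+O(\|z\|^4)=\frac{g(g-D)}\delta+O(\|z\|^4). \tag{6}
$$

Consider one iteration, started at time $0$ from $x_0$ with $\mathrm y_0>0$ and $\varepsilon=\|x_0\|<r$. All constants below are independent of $\Lambda\ge1$, while $r$ is taken small depending on $\Lambda$. By *linearized* we mean that $\cos\theta$ is replaced by $1$ in the equation for $\mathrm x$. For given inputs, this leaves $\theta,v,\omega$ unchanged and alters $\mathrm x$ by a cubic term.

**Step 1: a cheap feasible plan.** Let $r_j=1-h/\tau_j\in[0,1)$ for $j=1,2$. For any real sequence $\zeta$, put
$$
\mathrm x_i=\zeta_{i+1}-r_2\zeta_i,\quad \theta_i=\zeta_{i+1}-r_1\zeta_i,\quad v_i=\frac{\mathrm x_{i+1}-\mathrm x_i}h,\quad\omega_i=\frac{\theta_{i+1}-\theta_i}h .
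$$
This is a trajectory of the linearized predictor, and
$$
D(x_i)=\frac{\tau_2}h\big[(\theta_{i+1}-r_2\theta_i)-(\mathrm x_{i+1}-r_1\mathrm x_i)\big]=0 .
$$
Since $r_1\ne r_2$, the linear map $(\zeta_1,\zeta_2,\zeta_3)\mapsto z_1$ is injective. It is therefore onto the three-dimensional space $\{D=0\}$.

Choose $F_0=0$, and choose $\mathcal T_0$ so that $L(x_0,u_0)=0$. In the linearized predictor this gives $D(x_1)=0$, which determines $\zeta_1,\zeta_2,\zeta_3=O(\varepsilon)$. Let all later $\zeta_i$ vanish, except for
$$
\zeta_7=S:=\Big(\frac{\mathrm y_0}{1+r_2+r_1r_2}\Big)^{1/2}\le\varepsilon^{1/2}.
$$
Apply the resulting inputs to (2). The first four steps change $\mathrm y$ by $O(\varepsilon^2)$. The next four change it by
$$
hv_6\sin\theta_6+hv_7\sin\theta_7=-(1+r_2+r_1r_2)S^2+O(S^4).
$$
Hence $x_i=O(\varepsilon)$ for $i\le4$ and $x_i=O(\varepsilon^{3/2})$ for $i\ge8$. For the remaining states,
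$$
\|x_5\|+\|x_6\|+\|x_7\|\le\sqrt2\,(2+4/h)S+O(\varepsilon).
$$
Since $N-1\ge7T\ge7$, we have $(N-1)\bar c\ge7(3+4/h)/\sqrt2$. The left side of (3) is thus at most $\frac27(1-\alpha)\varepsilon+O(\varepsilon^{3/2})$, and the plan is feasible for small $r$.

Along this plan $L=O(\varepsilon^{3/2})$, so its cost is at most $C\varepsilon+C\Lambda\varepsilon^{3/2}$. If $r\le\Lambda^{-2}$, every optimal plan therefore satisfies
$$
\sum_{i<N}|L(x_i,u_i)|\le C\varepsilon/\Lambda. \tag{7}
$$

**Step 2: the implemented part.** Take an optimal plan and an admissible $\ell$, and put
$$
A=|v_0|+|\omega_0|+\sum_{i<\ell}\|u_i\|.
$$
Up to step $\ell$, all true and predicted velocities are $O(A)$. The descent at $\ell$ gives $\alpha\varepsilon\le\|x_\ell-x_0\|\le CA$. Also, (3) gives $\|x_i\|\le C\varepsilon^{1/2}$ for all $i$, and the states determine the inputs. Thus
$$
c\,\varepsilon\le A\le C\varepsilon^{1/2}.
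$$
In particular, $z=O(A)$ on the implemented part, for both plant and predictor. We may also assume $A^2\le1/\Lambda$.

By (5), the function $D(x(t))$ differs by $O(A^3)$ on $[0,\ell h]$ from the linear interpolation of the values $D(x_i)$. With (5) and (7), this gives
$$
|D(x(t))|\le|D(x_0)|+CA/\Lambda,\qquad |D(x(\ell h))|\le CA/\Lambda. \tag{8}
$$

**Step 3: growth.** For the linearized plant, $\int_0^{\ell h}(g^2+D^2)\,dt$ is a positive semidefinite quadratic form in $(z_0,u_0,\dots,u_{\ell-1})$. If it vanishes, then $\delta v=g+\tau_2\dot g-D$ and $\omega=\dot g+\beta v$ vanish identically, and so $A=0$. In finite dimensions, this implies that the form is at least $cA^2$. The cubic error is negligible for small $r$, so a bound of the same kind holds for the plant.

Now integrate (6), using $g(g-D)\ge\frac12(g^2+D^2)-D^2$ and (8). For some constants $c_0,C_0>0$,
$$
E(x(\ell h))-E(x_0)\ge c_0A^2-C_0D(x_0)^2-CA^2/\Lambda .
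$$
Put $H=E-C_0D^2$. For large $\Lambda$, the second bound in (8) yields
$$
H(x(\ell h))\ge H(x_0)+\tfrac12c_0A^2\ge H(x_0)+c\|x_0\|^2. \tag{9}
$$

Choose $C_1$ such that $\mathrm y-C_1\|z\|^2\le H$. Note also that $H\le\mathrm y\le\|x\|$. Suppose that a solution with $\mathrm y(0)>C_1\|z(0)\|^2$ stays in the open ball of radius $r$. By induction, every measured state has $\mathrm y\ge H\ge H(x(0))>0$, so (9) applies to every iteration. Each iteration then raises $H$ by at least $cH(x(0))^2$. This contradicts $H<r$. ∎

## Appendix B. Two lemmas

In this appendix we use *step units*: time is measured in multiples of $h$, and $v,\omega$ stand for $hv,h\omega$. Then
$$
\dot v=a(w-v),\qquad v_{i+1}=v_i+a(w_i-v_i),
$$
with $a=hk/m$ and $w=hF/k$. The same equations hold for $\omega$, with $a=h\kappa/J$ and $w=h\mathcal T/\kappa$. Both true velocities are monotone on each step. Put
$$
b=1-\frac{1-\mathrm e^{-a}}a,\qquad\text{so that}\qquad 0<b\le\min\{a/2,\ 1-\mathrm e^{-a}\}.
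$$

**Lemma 1.** *Apply the inputs of a plan to the plant, with the same initial state. For $1\le i\le N$,*
$$
v(i)=(1-b)v_i+b\,\bar v_i,\qquad \bar v_i=\mathrm e^{-a(i-1)}v_0+(1-\mathrm e^{-a})\sum_{j=1}^{i-1}\mathrm e^{-a(i-1-j)}v_j. \tag{10}
$$
*Let $\nu=\max_{1\le i\le N}|v_i|$, $s(t)=\int_0^tv$ and $s_i=\sum_{j<i}v_j$. If $N\ge2$, then for every $a>0$ and $t\in[0,N]$,*
$$
\begin{aligned}
|v(t)|&\le\nu+|v_0|,& |v(N)|&\le\nu+|v_0|/N,\\
\int_0^N|v|&\le N\nu+2|v_0|,& |s(t)-s_{\lfloor t\rfloor}|&\le2(\nu+|v_0|).
\end{aligned}
$$
*The same statements hold with $(\omega,\theta-\theta_0)$ in place of $(v,s)$.*

*Proof.* The error $e_i=v(i)-v_i$ satisfies $e_0=0$ and $e_{i+1}=\mathrm e^{-a}e_i-b(v_{i+1}-v_i)$. This gives (10) by induction.

By monotonicity, $|v|\le\nu+|v_0|$ on $[0,1]$, and $|v|\le\nu+b\,\mathrm e^{-a(i-1)}|v_0|$ on $[i,N]$ for $i\ge1$. The first three estimates follow from the bounds on $b$.

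Both $s(i)+v(i)/a$ and $s_i+v_i/a$ increase by $w_i$ in step $i$. Hence
$$
|s(i)-s_i|=\frac ba|\bar v_i-v_i|\le\nu+\tfrac12|v_0|\qquad(i\ge1).
$$
Adding the bound on $|v|$ gives the last estimate. ∎

**Lemma 2.** *On a step $[0,1]$, let $\Omega=|\omega(0)|+h|\mathcal T|/\kappa>0$. Then*
$$
|p(1)-p(0)|\le C\,\Omega^{-1/2}\big(|v(0)|+|v(1)|\big),
$$
*where $C$ is uniform for $a=h\kappa/J$ in a compact subset of $(0,\infty)$.*

*Proof.* This is van der Corput's argument. We have $w=\omega(t)+\dot\omega(t)/a$ and $\omega(0)=w-\mathrm e^{at}\dot\omega(t)/a$. Thus $|\omega|+|\dot\omega|\ge c\,\Omega$ throughout the step.

For large $\Omega$, the set where $|\omega|\le\Omega^{1/2}$ is therefore empty or an interval of length $O(\Omega^{-1/2})$. On any interval in its complement, $\omega$ is monotone and of one sign, and integration by parts bounds $|\int\mathrm e^{\mathrm i\theta}|$ by $3\Omega^{-1/2}$. Hence $|\int_0^t\mathrm e^{\mathrm i\theta}|\le C\Omega^{-1/2}$ for $t\le1$. For bounded $\Omega$ this bound is trivial. A further integration by parts against the monotone function $v$ completes the proof. ∎

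## Appendix C. Proof of Proposition 1

Let $\|x_0\|$ be large, and take a plan as in property 3. For an integer $n\ge0$, add $2\pi n/h$ to all of $\omega_1,\dots,\omega_N$. The predicted headings change by multiples of $2\pi$, so the predicted positions do not change. The left side of (3) grows by at most $Cn$. The new plan is therefore feasible for all $n\le c\|x_0\|$.

Each torque $\mathcal T_i$ is an affine function of $n$, with slope $2\pi J/h^2$ for $i=0$ and $2\pi\kappa/h$ for $i\ge1$. For $c'>0$, at most $N(Cc'\|x_0\|+1)$ values of $n$ give $\min_i|\mathcal T_i|<c'\|x_0\|$. If $c'$ is small, some feasible $n$ avoids them. The optimal cost is then at most $N/(c'\|x_0\|)^2$. Consequently, every optimal plan has $|\mathcal T_i|\ge c\|x_0\|$ for all $i$.

Suppose that (4) holds with $q_\infty<3/2$, and start from $(R,0,0,0,0)$ with $R$ large. Then $|v(t)|\le\lambda R^{q_\infty}$. As long as $|p|\ge R/2$ at the sampling instants, Lemma 2 bounds the displacement per step by $CR^{q_\infty-1/2}$. Reaching $|p|<R/2$ thus takes at least $cR^{3/2-q_\infty}$ steps. By (4), it takes $O(\log R)$ steps, which is a contradiction.

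It remains to check the designs of [1]. Properties 1 and 2 are immediate. For property 3, choose $\theta_2=\theta_1+\pi/2$. Choose $v_1,v_2$ to cancel the components of $p_1$ along these two orthogonal headings, and put $\omega_2=-\theta_2/h$. With zero velocities afterwards, $x_i=0$ for $i\ge3$. For $i=1,2$,
$$
\|x_i\|\le(1+h^{-2})^{1/2}\|\xi_1\|+O(1)\le(h+h^{-1})\|x_0\|+O(1).
$$
Both designs satisfy
$$
\tfrac23\|x\|-O(1)\le V(x)\le\|x\|+O(1),\qquad (N-1)\bar c\ge15\max\{h,h^{-1}\}.
$$
Hence the left side of (3) is at most $\frac25(1-\alpha)V(x_0)+O(1)$, which gives property 3. ∎

## Appendix D. Proof of Theorem 2

We work in step units, in which $h$ disappears from Condition S. Until the last paragraph, constants depend only on $\alpha$ and $\eta$. We choose $K$ first and then take $M$ large.

Fix a measured state $x_0\ne0$; at $x_0=0$ only the zero plan is feasible. Write $P_i,\Theta_i,W_i$ for the values along a plan, and put
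$$
Q=P_0+M|v_0|+M|\omega_0|,\qquad Z=\Theta_0+M|\omega_0|,\qquad U_0=U(x_0)=QZ^\eta,\qquad B=B(x_0).
$$
The function $P$ is subadditive, and
$$
P(\xi_1-\xi_0)\le|v_0|+|\omega_0|+|v_0\theta_0|^{1/2}\le Q .
$$
Hence
$$
P_1\le2Q,\qquad\Theta_1\le Z,\qquad W_1\le B\le3U_0. \tag{11}
$$
For $P>0$, we will use the identity
$$
\frac GW=M^2\Big(\frac{\Theta|v|}P+\frac{|\omega|}P+\frac{|\omega|}\Theta\Big). \tag{12}
$$

**Step 1: Condition S defines a design.** Let $\vartheta=\min\{1,|\mathrm y_1|^{1/2}\}$. Starting from $\xi_1$, perform four moves, each at constant speed over $KM^2$ steps:

1. Turn in place to the heading $\vartheta$.
2. Drive straight to $\mathrm y=0$.
3. Turn in place to the heading $0$.
4. Drive straight to $\mathrm x=0$.

Each turn is through an angle of at most $2\min\{P_1,\Theta_1\}$. Since $\sin\vartheta\ge\vartheta/2$, the straight moves have lengths at most $2P_1$ and $3P_1$, and $\Theta\le2$ on them. Throughout, $P_i\le4P_1$ and $\Theta_i\le2\Theta_1$.

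Put $\rho=(1-\alpha)/48$. At the first index $i\ge1$ with $W_i\le\rho W_1$, set the velocities to zero and keep them zero. This index is at most $N$, because the four moves end at the origin. Before it, $W_i>\rho W_1$, which together with the upper bounds gives $P_i\ge cP_1$ and $\Theta_i\ge c\Theta_1$. By (12), $G/W\le C/K$ at these indices, with $C$ independent of $K$. Fix $K\ge C$.

Then $G\le W$ at all of $x_1,\dots,x_N$. It follows that $V(x_i)=U(x_i)\le4W_i\le32W_1$ and $V(x_N)=W_N\le\rho W_1$. The left side of (3) is at most $\frac12(1-\alpha)V(x_0)$, so the plan is feasible.

By (11), $\sigma_N\ge4$ and $\sigma_i\ge(1-\alpha)/(192N)$. This gives (P2), and it gives (P3) with $\varphi(r)=192Nr$. It also shows that $\ell=N$ is admissible for every feasible plan. The function $V$ is continuous, vanishes at $0$, and dominates a multiple of $\|x\|$. Hence (P1) holds with a linear $\chi_1$, and (P4) follows.

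**Step 2: every feasible plan is slow.** From now on, consider an arbitrary feasible plan. Note that $M^2\le N\le CM^2$. By (3) and (11),
$$
V(x_i)\le128NB\quad(1\le i\le N),\qquad W_N\le B/12\le U_0/4. \tag{13}
$$
Let $\nu=\max_{i\ge1}|v_i|$ and $\nu'=\max_{i\ge1}|\omega_i|$. We claim that, for large $M$,
$$
\nu\le\frac{CQ}{M^2\Theta_1},\qquad \nu'\le\frac{C\min\{Q,\Theta_1\}}{M^2},\qquad P_N\le CQ,\qquad\Theta_N\le C\Theta_1. \tag{14}
$$

Suppose first that $W_1\ge B/2$. By (13), $G(x_i)\le W_i+CB/M$. At an index with $G(x_i)\le2W_i$, identity (12) gives
$$
\|\xi_{i+1}-\xi_i\|\le\frac{2P_i}{M^2},\qquad|\mathrm y_{i+1}-\mathrm y_i|\le\frac{2P_i^2}{M^2},\qquad|\theta_{i+1}-\theta_i|\le\frac{2\Theta_i}{M^2}.
$$
Such a step changes $P$ and $\Theta$ by factors $1+O(M^{-2})$.

If $G\le2W$ at the indices $1,\dots,i-1$, the ratios $P_i/P_1$ and $\Theta_i/\Theta_1$ therefore lie in $[1/C,C]$. Then $W_i\ge cB$, and hence $G(x_i)\le2W_i$ for large $M$. By induction, these bounds hold for all $i\le N$. Now (14) follows from (11) and (12).

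Suppose instead that $W_1<B/2$. Then
$$
B<2M^{-4}\min\{1,U_0\}\le4M^{-4}\min\{1,Q\},
$$
because $Z\le1+Q$. By (13), $P_i+|v_i|+|\omega_i|\le CM^{-2}\min\{1,Q\}$ for all $i\ge1$. In particular $\Theta_i\le C$, and (14) holds again.

**Step 3: the plant follows the plan.** Lemma 1 and (14) give
$$
|\theta(t)-\theta_{\lfloor t\rfloor}|\le2(\nu'+|\omega_0|)\le\frac{CQ}M,\qquad M|v(N)|+M|\omega(N)|\le\frac{CQ}M. \tag{15}
$$
For $Z^+=1+|\theta(N)|+M|\omega(N)|$, they give $Z^+\le\Theta_N+C(\Theta_1/M+|\omega_0|)$. Consequently,
$$
Z^+\le\Theta_N+CZ/M,\qquad Z^+\le C(\Theta_1+|\omega_0|)\le CZ. \tag{16}
$$

Next we estimate $\Delta=p(N)-p_N$. With the true and predicted headings held fixed, $\Delta$ is linear in $(v_0,\dots,v_N)$. Split this vector into $(v_0,0,\dots,0)$ and $(0,v_1,\dots,v_N)$. By Lemma 1, the first part contributes at most $3|v_0|$ in modulus.

For the second part, let $\tilde v$ be its true velocity and let $d_j=s(j)-s_j$ be its path-length error. Then $d_0=0$, $|d_j|\le2\nu$ and $\int_0^N|\tilde v|\le N\nu$. Summation by parts shows that its contribution is
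$$
\int_0^N\tilde v\,\big(\mathrm e^{\mathrm i\theta(t)}-\mathrm e^{\mathrm i\theta_{\lfloor t\rfloor}}\big)\,dt+\mathrm e^{\mathrm i\theta_N}d_N-\sum_{j<N}\big(\mathrm e^{\mathrm i\theta_{j+1}}-\mathrm e^{\mathrm i\theta_j}\big)d_{j+1}. \tag{17}
$$
Therefore
$$
\begin{aligned}
|\Delta|&\le3|v_0|+2N\nu\min\{1,\nu'+|\omega_0|\}+2\nu(3+N\nu')\\
&\le CQ\Big(\frac1M+\frac{\min\{1,|\omega_0|\}}{\Theta_1}\Big).
\end{aligned}
$$
The last term need not be small. It is compensated by the decrease of the angular factor in $U$, since
$$
\frac{\min\{1,|\omega_0|\}}{\Theta_1}(\Theta_1+|\omega_0|)^\eta\le\min\{1,|\omega_0|\}(1+|\omega_0|)^\eta\le(2|\omega_0|)^\eta\le\Big(\frac{2Z}M\Big)^\eta .
$$
With (16), we obtain
$$
|\Delta|\,(Z^+)^\eta\le CM^{-\eta}U_0. \tag{18}
$$

We also claim that
$$
|\operatorname{Im}\Delta|^{1/2}(Z^+)^\eta\le CM^{-\eta/2}U_0. \tag{19}
$$
If $Q\ge1$, this follows from $|\Delta|^{1/2}\le(Q|\Delta|)^{1/2}$, (16) and (18). If $Q<1$, all true and predicted headings are $O(Q)$ by (14) and (15). Taking imaginary parts in the first contribution and in (17) then gives
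$$
|\operatorname{Im}\Delta|\le CQ|v_0|+2N\nu(\nu'+|\omega_0|)+2\nu\big(CQ+|\omega_0|+N\nu'\big)\le CQ^2/M,
$$
and (19) follows from (16).

**Step 4: contraction.** By subadditivity of $P$ and (15),
$$
U(x(N))\le\big(P_N+|\Delta|+|\operatorname{Im}\Delta|^{1/2}+CQ/M\big)(Z^+)^\eta .
$$
By (14) and (16), $P_N(Z^+)^\eta\le W_N+CM^{-\eta}U_0$. Together with (13), (18) and (19), this yields
$$
U(x(N))\le\big(\tfrac14+CM^{-\eta/2}\big)U_0\le\tfrac12U_0
$$
once $M$ is large. Lemma 1 and (14) also give $\|x(t)\|\le CQ\le CU_0$ on $[0,N]$. None of these constants involves $m,J,k,\kappa$, so the bounds can be iterated even if those values change.

Finally, fix $M$ and return to the original units. There $U(x)\le C\max\{\|x\|^{1/2},\|x\|^{1+\eta}\}$, with $C$ depending on $\alpha,\eta,h$. This proves the theorem. ∎

## Appendix E. Proof of Theorem 3

(a) Start from $(0,\varepsilon,0,0,0)$ with $0<\varepsilon\le1$. Estimate (4) implies
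$$
\varepsilon=\Big|\int_0^\infty v\sin\theta\,dt\Big|\le\frac{\lambda^2\varepsilon^{2q_0}}{2\mu}.
$$
Letting $\varepsilon\to0$ gives $q_0\le1/2$.

(b) Let $I$ be the interval of values of $a=h\kappa/J$. The optimal predicted state sequences do not depend on $J$. Fix one of them. In step units, formula (10) expresses the true angular velocity $\omega(i)$, for $1\le i\le N$, as a function $\Phi_i(a)$. This function is $\omega_0\,b\,\mathrm e^{-a(i-1)}$ plus a linear combination of
$$
1-b\qquad\text{and}\qquad b\,(1-\mathrm e^{-a})\,\mathrm e^{-aj}\quad(0\le j<N).
$$

The function $b\,\mathrm e^{-a(i-1)}$ is not such a combination on $I$. Indeed, an identity on $I$ would extend to all real $a$ by analyticity. Since $b=0$ at $a=0$, the coefficient of $1-b$ would vanish. Dividing by $b$ and letting $a\to0$ would then give $1=0$. It follows that $\max_I|\Phi_i|\ge c|\omega_0|$, with $c$ independent of the plan.

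All $\Phi_i$ lie in a fixed finite-dimensional space of entire functions, which we equip with the maximum norm on $I$. A nonzero member of this space has finitely many zeros in $I$. Hence the continuous map
$$
(\Psi_1,\dots,\Psi_N)\mapsto\max_{a\in I}\min_i|\Psi_i(a)|
$$
is positive on the product of $N$ unit spheres, and by compactness it has a positive minimum there. So there is $c_*\in(0,1)$ such that, for every plan, some admissible inertia gives
$$
|\omega(i)|\ge c_*|\omega_0|\qquad(0\le i\le N).
$$
Choose such an inertia in every iteration.

Suppose now that (4) holds with $q_\infty\le1$. Fix an integer $n$ with $2\lambda\mathrm e^{-\mu nh}\le1/2$. In the original units, start from $(R,0,0,0,R)$ with $R\ge1$. Then (4) gives $|v(t)|\le2\lambda R$ for all $t$, and $|p(nh)|\le R/2$.

On the other hand, the first $n$ steps belong to at most $n$ iterations, so $|\omega|\ge c_*^{\,n}R$ at the start of each of them. Lemma 2 gives
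$$
|p(nh)|\ge R-CR^{1/2},
$$
with $C$ independent of $R$. For large $R$ this is a contradiction. ∎
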